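# Partitions and posteriors of hierarchical random measures by Poisson colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camerlenghi, Lijoi and Prünster (2018) determined the partition structure and the posterior distribution of hierarchies of normalized completely random measures. We give a short proof of these results under their original assumptions. The only theorem on point processes that we use is the marking theorem, which is already needed to construct the prior. The jumps are coloured at random so that the augmented likelihood is proportional to the probability that certain colours occur exactly once. Different colours are independent, so the partition probability and the posterior can be read off together. The base measure may have atoms, and the same argument therefore serves at both levels of the hierarchy. The results for hierarchical Pitman–Yor processes follow by reweighting one real variable at each level.

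*Keywords:* Bayesian nonparametrics; completely random measure; hierarchical process; marking theorem; partition probability function; posterior distribution

## 1 Introduction

A discrete nonparametric prior is usable in practice once two things are known: the law of the ties in a sample, and the posterior distribution. Camerlenghi *et al.* (2018), henceforth CLP, obtained both for the model

$$
X_i\mid\tilde p\overset{\text{iid}}{\sim}\tilde p,\qquad
\tilde p\mid\tilde p_0\sim\mathrm{NRMI}(\rho,c;\tilde p_0),\qquad
\tilde p_0\sim\mathrm{NRMI}(\rho_0,c_0;P_0). \tag{1}
$$

Here $P_0$ is a non-atomic probability measure on a Polish space $\mathbb X$, and NRMI denotes a normalized random measure with independent increments (Regazzini *et al.*, 2003). The model extends the hierarchical Dirichlet process of Teh *et al.* (2006). The central results of CLP are their Theorem 1, on the partition, and their Theorems 3–4, on the posterior. See Camerlenghi *et al.* (2019) for several samples.

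The proofs in CLP expand moments over shrinking balls by Faà di Bruno's formula. They import the one-level partition formula from James *et al.* (2009), and identify each posterior through a limit of ratios for its Laplace functional.

Shorter routes are known for parts of the problem. Bassetti *et al.* (2020) describe the partition as a composition of two one-level partitions, an operation that goes back to the coagulations of Pitman (1999); see also Argiento *et al.* (2020). This takes as input the one-level formula, due to Pitman (2003). That formula and the one-level posterior can both be derived by the calculus of James (2002), which combines a Palm disintegration with an exponential change of measure (James *et al.*, 2005).

The work closest to ours attaches Poisson counts to the jumps. This is classical in species sampling: see Zhou & Walker (2014), and James (2019), who reports on an unpublished manuscript of Pitman. James *et al.* (2025) use thinning by vectors of counts to describe posteriors in hierarchical count models. James (2025) obtains partition probabilities from a compound Poisson representation, by conditioning on the total count and integrating over an arrival time. In these two papers, as in Catalano & Del Sole (2025), the root measure is not normalized, so the hierarchy differs in general from (1).

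We borrow from this literature the latent gamma variable, the use of Poisson counts and the composition of partitions. Our simplification is to give each *observation* its own Poisson count at every jump, and to require that its counts add up to one. A given partition then corresponds to an event that constrains independent Poisson processes separately. Its probability is a product, and conditioning on it preserves independence. This one step replaces the Palm formula and the exponential change of measure, and it needs no derivative, limit or compound Poisson law. The theorems themselves are not new; the contribution is the proof.

Section 2 sets up the model and states the one-level lemma. Sections 3 and 4 deal with the partition structure and the posterior, and together they cover all seven theorems of CLP. The proofs are in the Appendix, where A.1–A.4 form the entire argument for model (1).

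## 2 Completely random measures and latent tables

We use two standard facts.

**(F1) Marking theorem** (Kingman, 1993, Chapter 5; Last & Penrose, 2017, Chapter 5). Let each point $z$ of a Poisson process with $\sigma$-finite mean measure $\nu$ independently receive a mark with law $K(z,\cdot)$, where $K$ is a probability kernel. Then the marked points form a Poisson process with mean measure $\nu(\mathrm dz)K(z,\mathrm da)$. In particular, if there are countably many marks, called colours, the points of the different colours $a$ form independent Poisson processes with mean measures $K(z,\{a\})\,\nu(\mathrm dz)$.

**(F2)** A Poisson process whose mean measure $\nu$ has finite total mass $\lambda$ is empty with probability $e^{-\lambda}$. It consists of a single point, lying in $D$, with probability $e^{-\lambda}\nu(D)$. This is immediate from the definition.

Throughout, $[n]=\{1,\dots,n\}$ and $(a)_q=a(a+1)\cdots(a+q-1)$. We write $\mathrm{Ga}(a,b)$ for the gamma law with shape $a$ and rate $b$. The blocks of a partition are listed in order of their least elements.

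### 2.1 Normalized random measures

Let $c>0$, and let $\rho\ge0$ satisfy $\int_0^\infty\min\{1,s\}\rho(s)\,\mathrm ds<\infty$ and $\int_0^\infty\rho(s)\,\mathrm ds=\infty$. Let $P$ be a probability measure on $\mathbb X$, *possibly with atoms*.

Take the points $S_1>S_2>\cdots$ of a Poisson process with intensity $c\rho$ and, independently, iid locations $Z_h\sim P$. By (F1), $N=\{(S_h,Z_h)\}_{h\ge1}$ is a Poisson process with mean measure $c\rho(s)\,\mathrm ds\,P(\mathrm dx)$. The completely random measure

$$\tilde\mu=\sum_{h\ge1}S_h\delta_{Z_h}\sim\mathrm{CRM}(\rho,c;P)$$

has total mass $M\in(0,\infty)$ almost surely, and $\tilde p=\tilde\mu/M\sim\mathrm{NRMI}(\rho,c;P)$. For $u>0$ and integers $q\ge1$, put

$$
\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,\mathrm ds,\qquad
\rho^{(u)}(s)=e^{-us}\rho(s),
$$

$$
\tau_q(u)=\int_0^\infty s^q\rho^{(u)}(s)\,\mathrm ds,\qquad
f_q(s\mid u)=\frac{s^q\rho^{(u)}(s)}{\tau_q(u)}.
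$$

Both integrals are positive and finite.

### 2.2 Sampling at one level

Given $N$, let $n$ customers choose points independently, point $h$ being chosen with probability $S_h/M$. The locations $X_1,\dots,X_n$ of their choices form a sample from $\tilde p$. In restaurant language, a point is a table and its location is the dish served there. If $P$ has atoms, different tables may serve the same dish.

Let $T=\{B_1,\dots,B_m\}$ be the partition of $[n]$ by table, and let $q_b$ be the size of $B_b$. Write $(J_b,Y_b)$ for the point chosen by the customers in $B_b$, and $\tilde\mu^*$ for the measure formed by the points that nobody chose. Then

$$\tilde\mu=\tilde\mu^*+\sum_{b=1}^mJ_b\delta_{Y_b}. \tag{2}$$

Finally, given all these variables, draw $U\sim\mathrm{Ga}(n,M)$.

**Lemma 1.** *For every partition $\pi$ of $[n]$, with block sizes $q_1,\dots,q_m$, one has $\mathbb P[T=\pi,\,U\in\mathrm du]=g(\pi,u)\,\mathrm du$, where*

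$$g(\pi,u)=\frac{c^m}{\Gamma(n)}\,u^{n-1}e^{-c\psi(u)}\prod_{b=1}^m\tau_{q_b}(u). \tag{3}$$

*Given $T=\pi$ and $U=u$, the variables $J_1,\dots,J_m,Y_1,\dots,Y_m,\tilde\mu^*$ are independent, with*

$$J_b\sim f_{q_b}(\cdot\mid u),\qquad Y_b\sim P,\qquad\tilde\mu^*\sim\mathrm{CRM}(\rho^{(u)},c;P). \tag{4}$$

In particular, $T$ has the exchangeable partition probability function (EPPF)

$$\Phi^{(n)}_m(q_1,\dots,q_m)=\int_0^\infty g(\pi,u)\,\mathrm du. \tag{5}$$

For non-atomic $P$, Lemma 1 is the homogeneous case of the theorem of James *et al.* (2009). We prove it from (F1)–(F2) alone. What matters for the hierarchy is that $g$ does not involve $P$.

### 2.3 The Pitman–Yor process

Let $\sigma\in(0,1)$, $\theta>0$, $c=1$ and $\rho(s)=\sigma s^{-1-\sigma}/\Gamma(1-\sigma)$. Then $\psi(u)=u^\sigma$ and $\tau_q(u)=\sigma(1-\sigma)_{q-1}u^{\sigma-q}$, and $f_q(\cdot\mid u)$ is the $\mathrm{Ga}(q-\sigma,u)$ density.

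As in CLP, $\mathrm{PY}(\sigma,\theta;P)$ is the law of $\tilde p$ after the law of $N$ has been reweighted by $\kappa M^{-\theta}$, where $\kappa=\sigma\Gamma(\theta)/\Gamma(\theta/\sigma)$; see Pitman & Yor (1997). Customers choose tables as before, but we now draw $U\sim\mathrm{Ga}(n+\theta,M)$.

**Lemma 2.** *In the Pitman–Yor model:*

*(i) Lemma 1 holds with (3) replaced by*

$$g(\pi,u)=\frac{\kappa\,\sigma^m}{\Gamma(n+\theta)}\,u^{\theta+m\sigma-1}e^{-u^\sigma}\prod_{b=1}^m(1-\sigma)_{q_b-1}. \tag{6}$$

*(ii) Given $(T,Y_1,\dots,Y_m)$, the vector $(J_1,\dots,J_m,\tilde\mu^*(\mathbb X))/M$ is Dirichlet with parameters $(q_1-\sigma,\dots,q_m-\sigma,\theta+m\sigma)$. It is conditionally independent of $\tilde\mu^*/\tilde\mu^*(\mathbb X)$, whose conditional law is $\mathrm{PY}(\sigma,\theta+m\sigma;P)$.*

For non-atomic $P$, part (ii) is Corollary 20 of Pitman (1996). It too is proved below.

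## 3 Partition structure of hierarchical processes

To realize (1), draw $\tilde\mu_0\sim\mathrm{CRM}(\rho_0,c_0;P_0)$ and set $\tilde p_0=\tilde\mu_0/\tilde\mu_0(\mathbb X)$. Given $\tilde\mu_0$, run the construction of Section 2.2 with $P=\tilde p_0$. A subscript $0$ marks quantities computed from $(\rho_0,c_0)$.

Let $X_1^*,\dots,X_k^*$ be the distinct values among the dishes $Y_1,\dots,Y_m$, in order of appearance. They are also the distinct values in $\boldsymbol X^{(n)}=(X_1,\dots,X_n)$, where they have frequencies $n_1,\dots,n_k$. Let $T_0$ be the partition of $[m]$ by dish. Its block sizes are $\boldsymbol\ell=(\ell_1,\dots,\ell_k)$, and $|\boldsymbol\ell|=\sum_j\ell_j=m$. With $I_j=\tilde\mu_0(\{X_j^*\})$, define $\eta_0^*$ by

$$\tilde\mu_0=\eta_0^*+\sum_{j=1}^kI_j\delta_{X_j^*}. \tag{7}$$

Given all the preceding variables, draw $U_0\sim\mathrm{Ga}(m,\tilde\mu_0(\mathbb X))$.

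### 3.1 Hierarchies of NRMIs

Two applications of Lemma 1 give the joint law of these variables.

**Proposition 1.** *In model (1), each line below gives the conditional law of its variables, given those of the earlier lines.*

*(a) $(T,U)$ has density $g$.*

*(b) $(T_0,U_0)$ has density $g_0$, for sample size $m$.*

*(c) The variables $X_j^*\sim P_0$ and $I_j\sim f_{\ell_j,0}(\cdot\mid U_0)$, for $j\le k$, and $\eta_0^*\sim\mathrm{CRM}(\rho_0^{(U_0)},c_0;P_0)$ are independent.*

*(d) The variables $J_b\sim f_{q_b}(\cdot\mid U)$, for $b\le m$, and $\tilde\mu^*\sim\mathrm{CRM}(\rho^{(U)},c;\tilde p_0)$ are independent. Here $\tilde p_0$ is the normalization of (7).*

The first two lines yield the partition structure.

**Theorem 1** (CLP, Theorem 1). *In model (1), the EPPF of $\boldsymbol X^{(n)}$ is*

$$
\Pi_k^{(n)}(n_1,\dots,n_k)=\sum_{\boldsymbol\ell}\Phi_{k,0}^{(|\boldsymbol\ell|)}(\ell_1,\dots,\ell_k)
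\sum_{\boldsymbol q_1,\dots,\boldsymbol q_k}\Phi^{(n)}_{|\boldsymbol\ell|}(\boldsymbol q_1,\dots,\boldsymbol q_k)
\prod_{j=1}^k\frac1{\ell_j!}\binom{n_j}{q_{j,1},\dots,q_{j,\ell_j}}. \tag{8}
$$

*Here $\Phi$ and $\Phi_{\cdot,0}$ are given by (3) and (5), each $\ell_j$ ranges over $\{1,\dots,n_j\}$, and each $\boldsymbol q_j$ ranges over the vectors of $\ell_j$ positive integers with sum $n_j$.*

### 3.2 Hierarchies of Pitman–Yor processes

Now suppose that

$$\tilde p\mid\tilde p_0\sim\mathrm{PY}(\sigma,\theta;\tilde p_0),\qquad\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0), \tag{9}$$

with $\sigma,\sigma_0\in(0,1)$ and $\theta,\theta_0>0$. We use Section 2.3 at both levels, so the gamma variables $U$ and $U_0$ have shapes $n+\theta$ and $m+\theta_0$. Let

$$\mathscr C(n,\ell;\sigma)=\frac1{\ell!}\sum_{i=0}^\ell(-1)^i\binom\ell i(-i\sigma)_n .$$

**Theorem 2** (CLP, Theorem 2). *In model (9), the EPPF of $\boldsymbol X^{(n)}$ is*

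$$
\Pi_k^{(n)}(n_1,\dots,n_k)=\frac{\prod_{r=1}^{k-1}(\theta_0+r\sigma_0)}{(\theta+1)_{n-1}}
\sum_{\boldsymbol\ell}\frac{\prod_{r=1}^{|\boldsymbol\ell|-1}(\theta+r\sigma)}{(\theta_0+1)_{|\boldsymbol\ell|-1}}
\prod_{j=1}^k\frac{\mathscr C(n_j,\ell_j;\sigma)}{\sigma^{\ell_j}}(1-\sigma_0)_{\ell_j-1}.
$$

## 4 Posterior characterizations

Write $\mathcal D=(\boldsymbol X^{(n)},T)$ for the observations together with their tables. CLP also give the occupied tables labels, drawn independently of everything else. These do not affect any of the conditional laws below, so we omit them.

### 4.1 Hierarchical NRMI posterior

The identities (2) and (7) hold pathwise, so it is enough to give the conditional laws of their terms.

**Theorem 3** (CLP, Theorems 3–4). *In model (1):*

*(i) Given $\mathcal D$, the variable $U$ is independent of $(U_0,\tilde\mu_0)$. The conditional densities of $U_0$ and $U$ are proportional, respectively, to*

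$$u^{|\boldsymbol\ell|-1}e^{-c_0\psi_0(u)}\prod_{j=1}^k\tau_{\ell_j,0}(u)
\qquad\text{and}\qquad
u^{n-1}e^{-c\psi(u)}\prod_{b=1}^m\tau_{q_b}(u).$$

*(ii) Given $(\mathcal D,U_0)$, the terms $\eta_0^*,I_1,\dots,I_k$ of $\tilde\mu_0=\eta_0^*+\sum_jI_j\delta_{X_j^*}$ are independent. The measure $\eta_0^*$ is a CRM with intensity $e^{-U_0s}\rho_0(s)\,\mathrm ds\,c_0P_0(\mathrm dx)$, and $I_j$ has density proportional to $s^{\ell_j}e^{-U_0s}\rho_0(s)$.*

*(iii) Given $(\mathcal D,U,\tilde\mu_0)$, the terms $\tilde\mu^*,J_1,\dots,J_m$ of $\tilde\mu=\tilde\mu^*+\sum_bJ_b\delta_{Y_b}$ are independent. The measure $\tilde\mu^*$ is a CRM with intensity $e^{-Us}\rho(s)\,\mathrm ds\,c\,\tilde p_0(\mathrm dx)$, and $J_b$ has density proportional to $s^{q_b}e^{-Us}\rho(s)$.*

**Remark 1.** In the notation of CLP, $U$ is $U_n$, and the posterior versions of $\tilde\mu_0$ and $\tilde p_0$ carry a star. If $b$ is the $t$-th table serving $X_j^*$, then $(q_b,J_b,Y_b)$ is their $(q_{j,t},J_{j,t},X_j^*)$.

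### 4.2 Hierarchical PY posterior

**Theorem 4** (CLP, Theorems 5–7). *In model (9), Theorem 3 holds with the two densities in (i) replaced by*

$$U_0^{\sigma_0}\sim\mathrm{Ga}(k+\theta_0/\sigma_0,1),\qquad U^\sigma\sim\mathrm{Ga}(|\boldsymbol\ell|+\theta/\sigma,1).$$

*In (ii) and (iii), $\eta_0^*$ and $\tilde\mu^*$ are then generalized gamma CRMs, and*

$$I_j\sim\mathrm{Ga}(\ell_j-\sigma_0,U_0),\qquad\sum_{b:\,Y_b=X_j^*}J_b\sim\mathrm{Ga}(n_j-\ell_j\sigma,U).$$

*Moreover,*

$$\tilde p_0=\sum_{j=1}^kW_j\delta_{X_j^*}+W_{k+1}\,\tilde p_{0,k},\qquad
\tilde p=\sum_{j=1}^kW_j^*\delta_{X_j^*}+W_{k+1}^*\,\tilde p_k, \tag{10}$$

*where:*

- *given $\mathcal D$, the vector $W$ is Dirichlet$(\ell_1-\sigma_0,\dots,\ell_k-\sigma_0,\theta_0+k\sigma_0)$ and is independent of $\tilde p_{0,k}\sim\mathrm{PY}(\sigma_0,\theta_0+k\sigma_0;P_0)$;*
- *given $(\mathcal D,\tilde p_0)$, the vector $W^*$ is Dirichlet$(n_1-\ell_1\sigma,\dots,n_k-\ell_k\sigma,\theta+|\boldsymbol\ell|\sigma)$ and is independent of $\tilde p_k\sim\mathrm{PY}(\sigma,\theta+|\boldsymbol\ell|\sigma;\tilde p_0)$.*

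## 5 Concluding remarks

The colouring in A.1 explains each ingredient of the formulas. The density $e^{-us}\rho(s)$ describes the jumps of colour zero. The factor $c\tau_q(u)$ is, up to a power of $u/n$, the expected number of jumps bearing the colour of a given block of size $q$. The exponent $c\psi(u)$ is the expected number of jumps of non-zero colour.

The hierarchy requires no further computation, because the dishes of the occupied tables are an ordinary sample from the level above. For the same reason, Proposition 1 and its proof apply when one level is an NRMI and the other is a Pitman–Yor process, with (3) or (6) used as appropriate.

## A Appendix

### A.1 Proof of Lemma 1

Fix $\pi=\{B_1,\dots,B_m\}$. Write $R=((J_b,Y_b)_{b\le m},\tilde\mu^*)$, and let $Q_u$ be the product law described in (4).

For a vector $\boldsymbol h=(h_1,\dots,h_m)$ of distinct indices, let $R_{\boldsymbol h}$ be the value of $R$ when each block $B_b$ chooses point $h_b$. Given $N$, this choice has probability $M^{-n}\prod_bS_{h_b}^{q_b}$, while $U$ has density $M^nu^{n-1}e^{-uM}/\Gamma(n)$. The powers of $M$ cancel. Hence, for measurable $F\ge0$, Tonelli's theorem gives

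$$
\mathbb E\big[F(U,R);\,T=\pi\big]=\int_0^\infty\frac{u^{n-1}}{\Gamma(n)}\;
\mathbb E\Big[\sum_{\boldsymbol h}F(u,R_{\boldsymbol h})\,e^{-uM}\prod_{b=1}^mS_{h_b}^{q_b}\Big]\,\mathrm du. \tag{11}
$$

Fix $u>0$. Colour each point $(s,x)$ of $N$, independently, with a vector of $n$ independent Poisson variables of mean $us/n$. For $B\subseteq[n]$, possibly empty, the point receives the indicator vector $\mathbf 1_B$ with probability

$$(us/n)^{|B|}\,e^{-us}.$$

Let $A$ be the event that each of the colours $\mathbf 1_{B_1},\dots,\mathbf 1_{B_m}$ occurs exactly once and all other points have colour $\mathbf 0$. On $A$, let $R'$ consist of these $m$ points, in this order, and of the measure formed by the points of colour $\mathbf 0$. We compute $\mathbb E[F(u,R');A]$ in two ways.

*First, condition on $N$.* The probability that $A$ occurs with point $h_b$ coloured $\mathbf 1_{B_b}$ for every $b$ is

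$$\prod_{b=1}^m(uS_{h_b}/n)^{q_b}\prod_{h\ge1}e^{-uS_h}=(u/n)^n\,e^{-uM}\prod_{b=1}^mS_{h_b}^{q_b},$$

and in that case $R'=R_{\boldsymbol h}$. These cases are disjoint and exhaust $A$. So $\mathbb E[F(u,R');A]$ is $(u/n)^n$ times the expectation inside the integral in (11).

*Second, separate the colours.* By (F1), the following $m+2$ Poisson processes are independent.

- The points of colour $\mathbf 0$, with mean measure $c\rho^{(u)}(s)\,\mathrm ds\,P(\mathrm dx)$. The event $A$ does not constrain them.
- For each $b$, the points of colour $\mathbf 1_{B_b}$, with mean measure $\lambda_bf_{q_b}(s\mid u)\,\mathrm ds\,P(\mathrm dx)$, where $\lambda_b=(u/n)^{q_b}c\,\tau_{q_b}(u)$. The event $A$ requires exactly one.
- The points of all remaining colours. The event $A$ requires none.

A point has non-zero colour with probability $1-e^{-us}$. The mean measures of the last $m+1$ processes therefore have combined mass $c\psi(u)<\infty$. By (F2), $\mathbb P[A]=e^{-c\psi(u)}\prod_b\lambda_b$, and given $A$ the law of $R'$ is $Q_u$. Thus

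$$\mathbb E[F(u,R');A]=(u/n)^n\,c^me^{-c\psi(u)}\Big(\prod_{b=1}^m\tau_{q_b}(u)\Big)\int F(u,r)\,Q_u(\mathrm dr).$$

Equating the two expressions and substituting in (11) gives

$$\mathbb E\big[F(U,R);\,T=\pi\big]=\int_0^\infty g(\pi,u)\int F(u,r)\,Q_u(\mathrm dr)\,\mathrm du,$$

which is the assertion. □

### A.2 Proof of Proposition 1

Apply Lemma 1 conditionally on $\tilde\mu_0$, with $P=\tilde p_0$. Since $g$ does not involve $P$, the pair $(T,U)$ has density $g$ and is independent of $\tilde\mu_0$. This proves (a).

By the same lemma, given $(T,U,\tilde\mu_0)$, the dishes $\boldsymbol Y=(Y_1,\dots,Y_m)$ are iid from $\tilde p_0$. They are independent of $(J_1,\dots,J_m,\tilde\mu^*)$, whose law is the one in (d). By its definition, $U_0$ is conditionally independent of both. The variables in (a)–(c) determine $(T,U,\tilde\mu_0,\boldsymbol Y,U_0)$ and are determined by it, so (d) follows.

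We have also just shown that, given $(T,U)$, the measure $\tilde\mu_0$ has its prior law and $\boldsymbol Y$ is a sample of size $m$ from $\tilde p_0$. Hence $(\tilde\mu_0,\boldsymbol Y,U_0)$ is conditionally distributed as the measure, the sample and the gamma variable of Section 2.2, with parameters $(\rho_0,c_0;P_0)$ and sample size $m$.

In that model the locations are almost surely distinct, because $P_0$ is non-atomic. Its table partition is therefore the partition by ties, $T_0$. Its chosen points are $(I_j,X_j^*)$, and its remaining measure is $\eta_0^*$. Lemma 1 now gives (b) and (c). □

### A.3 Proof of Theorem 1

Fix a partition $\{C_1,\dots,C_k\}$ of $[n]$ with block sizes $n_1,\dots,n_k$. The observations induce it exactly when $T$ is some refinement $\pi$ of it and $T_0$ groups the blocks of $\pi$ according to the $C_j$ containing them.

Suppose that $\pi$ splits $C_j$ into $\ell_j$ blocks, with sizes $\boldsymbol q_j$. By (a), (b) and (5), this configuration has probability

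$$\Phi^{(n)}_{|\boldsymbol\ell|}(\boldsymbol q_1,\dots,\boldsymbol q_k)\,\Phi^{(|\boldsymbol\ell|)}_{k,0}(\ell_1,\dots,\ell_k),$$

which does not depend on the order of the blocks. There are $\binom{n_j}{q_{j,1},\dots,q_{j,\ell_j}}$ ordered partitions of $C_j$ with sizes $\boldsymbol q_j$. As $\boldsymbol q_j$ varies, each unordered partition into $\ell_j$ blocks is counted $\ell_j!$ times. Summing over $\pi$ gives (8). □

### A.4 Proof of Theorem 3

Knowing $\mathcal D$ is equivalent to knowing $(T,T_0,X_1^*,\dots,X_k^*)$. By (a)–(c), the joint law of these variables and $(U,U_0)$ is

$$g(\pi,u)\,\mathrm du\;\,g_0(\pi_0,u_0)\,\mathrm du_0\;\prod_{j=1}^kP_0(\mathrm dx_j).$$

So, given $\mathcal D$, the variables $U$ and $U_0$ are independent, with densities proportional to $g(T,\cdot)$ and $g_0(T_0,\cdot)$.

By (c), the law of $(\eta_0^*,I_1,\dots,I_k)$ given $(\mathcal D,U,U_0)$ is the one stated in (ii). It does not involve $U$. This proves (ii) and, by (7), completes (i).

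Finally, (d) gives the law of $(\tilde\mu^*,J_1,\dots,J_m)$ given $(\mathcal D,U,U_0,\tilde\mu_0)$. It does not involve $U_0$, which proves (iii). □

### A.5 Proof of Lemma 2

(i) Compare the joint law of $N$, the customers' choices and $U$ with their joint law in the NRMI model with the same $\rho$. The density of the former with respect to the latter is

$$\kappa M^{-\theta}\cdot\frac{M^{n+\theta}U^{n+\theta-1}/\Gamma(n+\theta)}{M^nU^{n-1}/\Gamma(n)}=\frac{\kappa\,\Gamma(n)}{\Gamma(n+\theta)}\,U^\theta .$$

This is a function of $U$ alone. It multiplies (3), giving (6), and leaves the conditional laws given $(T,U)$ unchanged.

(ii) Let $L$ and $L_u$ be the laws $\mathrm{CRM}(\rho,1;P)$ and $\mathrm{CRM}(\rho^{(u)},1;P)$. In the colouring of A.1, consider the event that every point has colour $\mathbf 0$ and $\tilde\mu\in\mathrm d\mu$. Computing its probability in the same two ways gives

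$$e^{-u\mu(\mathbb X)}L(\mathrm d\mu)=e^{-u^\sigma}L_u(\mathrm d\mu).$$

Now condition on $(T,Y_1,\dots,Y_m)$ in the Pitman–Yor model, and put $\theta'=\theta+m\sigma$. By (i) and the last display, the law of $(U,\tilde\mu^*)$ is proportional to $u^{\theta'-1}e^{-u\mu(\mathbb X)}\,\mathrm du\,L(\mathrm d\mu)$. The substitution $v=u\mu(\mathbb X)$ turns this into

$$v^{\theta'-1}e^{-v}\,\mathrm dv\;\,\mu(\mathbb X)^{-\theta'}L(\mathrm d\mu).$$

Hence $U\tilde\mu^*(\mathbb X)\sim\mathrm{Ga}(\theta',1)$ is independent of $\tilde\mu^*$, whose normalization is $\mathrm{PY}(\sigma,\theta';P)$. By (4), the variables $UJ_b\sim\mathrm{Ga}(q_b-\sigma,1)$ are independent of one another and of $(U,\tilde\mu^*)$. Dividing these $m+1$ independent gamma variables by their sum $UM$ gives the stated Dirichlet vector. □

### A.6 Proof of Theorems 2 and 4

The arguments in A.2–A.4 use only the conclusion of Lemma 1, the fact that $g$ does not involve $P$, and the distinctness of the root locations. The first two hold in model (9) by Lemma 2(i), and the third holds by absolute continuity. These arguments therefore apply with (6) in place of (3).

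Integrating (6) gives

$$\Phi_m^{(n)}(q_1,\dots,q_m)=\frac{\prod_{r=1}^{m-1}(\theta+r\sigma)}{(\theta+1)_{n-1}}\prod_{b=1}^m(1-\sigma)_{q_b-1}.$$

Insert this in (8) at both levels. Theorem 2 then follows from the identity

$$\frac{\sigma^\ell}{\ell!}\sum_{\substack{q_1+\dots+q_\ell=n\\ q_t\ge1}}\binom n{q_1,\dots,q_\ell}\prod_{t=1}^\ell(1-\sigma)_{q_t-1}=\mathscr C(n,\ell;\sigma).$$

Both sides are the coefficient of $z^n/n!$ in $\{1-(1-z)^\sigma\}^\ell/\ell!$. For the left side, use $1-(1-z)^\sigma=\sum_{q\ge1}\sigma(1-\sigma)_{q-1}z^q/q!$. For the right side, use the binomial theorem.

By (6) and A.4, the density of $U$ given $\mathcal D$ is proportional to $u^{\theta+m\sigma-1}e^{-u^\sigma}$. Thus $U^\sigma\sim\mathrm{Ga}(m+\theta/\sigma,1)$, and likewise $U_0^{\sigma_0}\sim\mathrm{Ga}(k+\theta_0/\sigma_0,1)$. The jumps have the conditional laws $I_j\sim\mathrm{Ga}(\ell_j-\sigma_0,U_0)$ and $J_b\sim\mathrm{Ga}(q_b-\sigma,U)$. Adding the $\ell_j$ independent jumps $J_b$ with $Y_b=X_j^*$ gives $\mathrm{Ga}(n_j-\ell_j\sigma,U)$.

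It remains to prove (10). Given $T$, the root is a one-level model with sample size $m$, as shown in A.2. Lemma 2(ii) applied to it gives the first representation. For the second, apply Lemma 2(ii) conditionally on $\tilde p_0$, and add the Dirichlet coordinates of the tables that serve the same dish. □
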